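\documentclass{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Alg}{\textsc{Thrift}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{Instance-Optimal and Minimax-Optimal Movement for\\ Convex Optimization with Nested Evolving Feasible Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In convex optimization with nested evolving feasible sets (CONES), a fixed loss is minimized over shrinking convex sets in $\R^d$, and both regret and movement cost must be small. For strongly convex losses, the worst-case movement is known to grow as $\sqrt{\log T}$. We give a deterministic algorithm, \Alg, with a guarantee for each individual input. When the loss is strongly convex, its regret is non-positive, and its movement is within a factor $O(d)$, up to an additive diameter term, of the movement that an offline player needs on the same sets under their worst timing. A similar guarantee holds for all convex losses, where the factor $d$ is unavoidable. We also determine the minimax movement up to universal constants, jointly in the horizon, dimension, strong convexity, Lipschitz constant, diameter and allowed regret. \Alg\ attains it for all values of these parameters. Finally, we show that in two or more dimensions every non-constant convex loss forces movement $\Omega(\sqrt{\log T})$.
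\end{abstract}

\section{Introduction}

A convex program $\min_{x\in S}f(x)$ often has to be solved again each time a constraint is added, and changing the deployed solution is expensive. Krishna, Balasundaram and Vaze \cite{KBV} model this by CONES. A compact convex set $\cX\subset\R^d$, a convex loss $f:\cX\to\R$ and a point $x_0\in\cX$ are given. Non-empty compact convex sets $\cX\supseteq S_1\supseteq\dots\supseteq S_T$ arrive one per round, and the algorithm picks $x_t\in S_t$ after seeing $S_t$. With $v_t=\min_{S_t}f$, its regret and movement cost are
\[
\Reg(t)=\sum_{u=1}^t f(x_u)-t\,v_t,\qquad M(T)=\sum_{t=1}^T\|x_t-x_{t-1}\|.
\]

The main theorem of \cite{KBV} concerns smooth and strongly convex $f$. It says that an algorithm called \textsc{Frugal} has non-positive regret and movement $O(\log T)$. The optimal dependence on $T$ has since been shown to be $\sqrt{\log T}$ \cite{SC}.

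Both results describe the worst loss and the worst sets. A decision maker, however, knows its loss, and often knows what kind of constraints can arrive. In this paper we ask whether a single algorithm can do nearly as well as the best algorithm designed with this knowledge. We also ask how the worst case depends on the parameters other than $T$.

\subsection{Related Work}

{\bf CONES} Let $f$ be $G$-Lipschitz and $\mu$-strongly convex on a set of diameter $D$, and put $\kappa=G/(\mu D)$. For $L$-smooth $f$, \textsc{Frugal} moves $O(d^{d/2}D(\kappa+L/\mu)\log T)$ \cite{KBV}. The same paper proves a lower bound of $\Omega(\sqrt{\log T/\log\log T})$. For convex $f$, it obtains regret $O(T^{1-\beta})$ and movement $O(T^\beta)$ by projecting onto sublevel sets.

The closest work is that of Sarkar and Chakrabartty \cite{SC}. They obtain non-positive regret and movement $O(c_dD\sqrt{\kappa\log T})$ without smoothness, where $c_d$ is the competitive ratio of nested convex body chasing. For one quadratic loss in the plane, they show that regret $R$ forces movement $\Omega(\sqrt{\log(T/(1+R))})$.

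We use several ideas from these papers. Spending the negative regret created by a rising optimum, staying in sublevel sets, and forcing a zigzag between minimizers come from \cite{KBV}. Restarting a nested chaser at a constrained minimizer, charging its movement to the rise of the optimum, and the averaging and freezing arguments of Lemma \ref{lem:reduce} come from \cite{SC}.

{\bf Convex body chasing} In this problem, introduced by Friedman and Linial \cite{FL}, an online player visits a sequence of convex sets and is compared with the shortest path that does so. The optimal ratio is $O(d)$ \cite{AGGT,Sellke} and $\Omega(d)$ \cite{Chr}. For nested sets, a hypercube construction gives $c_d=\Omega(\sqrt d)$ \cite{FL}. The upper bound $O(\sqrt{d\log d})$ of \cite{BKLLS} was recently improved to $O(\sqrt d)$ \cite{CLW}. We use these algorithms as black boxes, and a softened form of the hypercube construction in our lower bound.

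{\bf Instance optimality} Afshani, Barbay and Chan \cite{ABC} compare a geometric algorithm on a given point set with every other algorithm on the worst ordering of that set. Our benchmark is modelled on theirs, with timing in place of ordering.

\subsection{Our Contributions}
\begin{enumerate}[leftmargin=*]
\item When $f$ is {\bf strongly convex}, \Alg\ has non-positive regret and is instance-optimal, up to timing and a factor $O(d)$ (Theorem \ref{thm:inst}). In particular, it competes with every algorithm tailored to a given loss and a given family of constraints.

\item We find the {\bf minimax movement in all parameters} (Theorems \ref{thm:ub} and \ref{thm:lb}). For example, with zero regret, $T\ge d^2$ and $\kappa\le T$, it is
\[
\Theta\big(D\sqrt d\,\min\{\sqrt{\kappa\log T},\ \log T\}\big).
\]
The bound that follows from \cite{SC,CLW} is $O(D\sqrt{d\kappa\log T})$, which is polynomial in $T$ when $\kappa=T$. The lower bounds of \cite{KBV,SC} do not grow with $d$ or $\kappa$.

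\item The $\Omega(\sqrt{\log T})$ lower bound holds for {\bf every non-constant convex loss} (Theorem \ref{thm:every}).

\item When $f$ is only {\bf convex}, \Alg\ remains instance-optimal up to timing and a factor $O(d)$, and this factor cannot be improved (Theorems \ref{thm:cvx} and \ref{thm:d}).
\end{enumerate}

\section{Assumptions and Notations}

Norms are Euclidean, logarithms are natural unless a base is shown, and $d\ge2$. The ball of radius $r$ about $x$ is $\cB(x,r)$. We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$.

{\bf Assumption 1} The set $\cX$ has diameter at most $D$, and $f$ is $G$-Lipschitz on $\cX$.

{\bf Assumption 2} The loss $f$ is $\mu$-strongly convex, where $0\le\mu\le 2G/D$. The case $\mu=0$ is plain convexity. The upper limit on $\mu$ is automatic when $D$ equals the diameter.

Thus $\kappa=G/(\mu D)\in[1/2,\infty]$. Let $x_t^\star$ be a minimizer of $f$ on $S_t$. We use the standard inequality
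\begin{equation}\label{eq:growth}
\tfrac\mu2\|x-x_t^\star\|^2\le f(x)-v_t\qquad(x\in S_t).
\end{equation}
The allowed regret is $R\ge0$, and $\rho=R/(GD)$.

\section{The Role of Timing in CONES}

If a set is present only briefly, an algorithm can ignore the location of its minimizer. If it persists, the regret constraint eventually forces a move towards low loss. The same sets can therefore be cheap or expensive, depending on how long each lasts. The next definition isolates the difficulty that is due to the loss and the sets.

\begin{definition}
Let $\sigma=(f,x_0,S_1,\dots,S_T)$ be an input. A {\bf retiming} of $\sigma$ of length $T'$ is an input $(f,x_0,S_{\pi(1)},\dots,S_{\pi(T')})$ with $\pi$ non-decreasing. For $R'\ge0$, define
\[
H_\sigma(T',R')=\max_{\text{retimings of length }T'}\ \min\{M(T'):\ \Reg(t)\le R'\text{ for all }t\le T'\},
\]
where the minimum is over feasible action sequences chosen with full knowledge of the retiming.
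\end{definition}

A retiming may repeat or skip sets, but it cannot introduce new ones. Playing constrained minimizers gives non-positive regret on every retiming. Hence $H_\sigma$ is at most the length of any path $x_0,x_1^\star,\dots,x_T^\star$.

To \emph{freeze} an input at round $t$ is to replace all later sets by $S_t$.

\begin{lemma}\label{lem:reduce}
Consider a family of inputs of length $T'$, with common $f$ and $x_0$, that is closed under freezing. Suppose a randomized online algorithm has $\mathbb E\,\Reg(T')\le R'$ on every member. Then there is a deterministic online algorithm that, on every member, has $\Reg(t)\le R'$ for all $t$ and moves no more than the first does in expectation.
\end{lemma}
\begin{proof}
Play $\mathbb E x_t$. This point is feasible, and by Jensen's inequality neither the loss nor the movement increases. If its regret exceeded $R'$ at round $t$, freeze the input there. The regret could not decrease afterwards, so it would exceed $R'$ at round $T'$.
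\end{proof}

The retimings of $\sigma$ of length $T'$ form such a family. So any online algorithm with expected final regret at most $R'$ on all of them has expected movement at least $H_\sigma(T',R')$ on one of them. This holds even if the algorithm is given $\sigma$ in advance.

\section{$f$ is Strongly Convex}

We define \Alg\ for every $R\ge0$. Its main case here is $R=0$. Theorems \ref{thm:ub}--\ref{thm:every} also allow $\mu=0$.

\Alg\ turns $S_t$ into a \emph{target} $K_t\subseteq S_t$ and then chases the targets. After a warm-up, which is empty when $R=0$, time is divided into phases. Phase $k$ starts at round $a_k$ and has a \emph{scale} $s_k$, a moving average of past rises of the optimum. Set
\[
a_1=\lfloor\rho/4\rfloor+1,\qquad s_1=0,\qquad \epsilon_t=\frac{R\sqrt{a_1}}{8\,t^{3/2}},\qquad
\eta_k(t)=\frac{s_k}{4}\sqrt{\frac{a_k}{t-a_k+1}}+\epsilon_t .
\]
We rely on two known results.
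\begin{itemize}[leftmargin=3em]
\item[(C1)] \cite[Theorem 1.1]{CLW} There is a deterministic online algorithm that, from any start $y_0$ and for every $j$, visits nested non-empty closed convex sets $Q_1\supseteq\dots\supseteq Q_j$ with movement $\lesssim\sqrt d\,\dist(y_0,Q_j)$.
\item[(C2)] \cite{AGGT,Sellke} There is a deterministic online algorithm that visits any sequence of non-empty compact convex sets with movement $O(d)$ times the length of the shortest path from its start that visits them in order.
\end{itemize}
The {\bf global chaser} runs (C2) from $x_0$ on all the targets. The {\bf local chaser} starts at $x_0$, and restarts at $x^\star_{a_k}$ in the first round of each phase. After each start it projects successively onto the next $d$ targets and then runs (C1), until the next restart. \Alg\ simulates both and combines them by the classical doubling rule (see \cite{FRR}).

\begin{algorithm}[H]
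\caption{\Alg}
\begin{algorithmic}[1]
\Require Allowed regret $R\ge0$.
\State $k\gets1$; follow the local chaser
\For{$t=1,2,\dots$}
\State Observe $S_t$ and compute $v_t$
\If{$t<a_1$}
\State $K_t\gets S_t$ \Comment{Warm-up}
\Else
\If{$t=2a_k$ \textbf{or} $v_t>v_{a_k}+\eta_k(t)$} \Comment{New phase}
\State $a_{k+1}\gets t$;\quad $s_{k+1}\gets(s_k+v_t-v_{a_k})/4$;\quad $k\gets k+1$
\EndIf
\State $K_t\gets\{x\in S_t: f(x)\le v_{a_k}+2\eta_k(t)\}$
\EndIf
\State Give $K_t$ to both chasers
\State Switch chasers if the followed one has moved more than twice as far in total as the other
\State Play the point of the followed chaser
\EndFor
\end{algorithmic}
\end{algorithm}

The targets within a phase are nested, and $x_t^\star\in K_t$, so both chasers are well defined. The algorithm uses neither $T$ nor $\mu$. When $R=0$ it has no parameters at all.

\begin{lemma}\label{lem:regret}
\Alg\ has $\Reg(t)\le R$ for all $t$. Its movement is at most $10$ times the smaller of the two chasers' movements.
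\end{lemma}
The proof is in Section \ref{sec:regret}.

\subsection{Upper Bounds on the Movement Cost of \Alg}

\begin{theorem}\label{thm:inst}
Let $f$ be strongly convex and $T\ge\kappa$. On every input $\sigma$ of length $T$, \Alg\ with $R=0$ has non-positive regret at all times and
\[
M(T)\lesssim d\,\big(H_\sigma(T,\mu D^2\sqrt T)+D\big).
\]
\end{theorem}

The proof is in Section \ref{sec:inst}. Only $O(\log T)$ phases matter, and we split them into $O(1)$ groups. For each group we show the last set of each phase for a geometrically increasing number of rounds. The durations grow faster than the moving average $s_k$ forgets. As a result, every low-regret path on this retiming must visit the targets of the group, apart from some that are cheap to add.

\begin{rem}\label{rem:family}
Fix such a loss, a starting point, and any collection of convex sets, for instance the polytopes with prescribed facet normals. Suppose some online algorithm has expected regret at most $\mu D^2\sqrt T$ and expected movement at most $M^*$ on all nested sequences of length $T$ from the collection. By Lemma \ref{lem:reduce} and Theorem \ref{thm:inst}, \Alg\ has non-positive regret and movement $O(d(M^*+D))$ on them, without knowing the collection.
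\end{rem}

In the worst case no factor of $d$ is lost. Define
\begin{equation}\label{eq:N}
h=\log\Big(e+\frac{T}{d+\rho}\Big),\quad
\Lambda=\log\Big(e+\min\Big\{\kappa,\frac T\rho\Big\}\Big),\quad
N=\min\{h,\sqrt{\kappa h}\}+\frac{\Lambda}{\log(e+\Lambda/h)},
\end{equation}
where $T/0=\infty$, and $N=\infty$ if $\Lambda=\infty$. Let
\[
\Psi(x)=\min\{T,\ \sqrt{xT},\ x\sqrt d\}.
\]

\begin{theorem}\label{thm:ub}
For all $T\ge1$, $R\ge0$ and $\mu\ge0$, \Alg\ has $M(T)\lesssim D\,\Psi(N)$ on every input.
\end{theorem}

The proof is in Section \ref{sec:ub}. The two terms of $N$ correspond to two ways of exhausting saved regret. The adversary can hold each set much longer than the previous one, or it can make each rise of the optimum much larger than the previous one.

\subsection{Lower Bounds on the Movement Cost for Any Algorithm}

\begin{theorem}\label{thm:lb}
Let $d\ge2$, $T\ge1$, $R\ge0$, $G,D>0$ and $0\le\mu\le2G/D$. There are $\cX$, $x_0$ and a loss with Hessian $\mu I$, satisfying Assumptions 1 and 2, with the following property. Every randomized online algorithm with $\mathbb E\,\Reg(T)\le R$ on all nested sequences has $\mathbb E M(T)\gtrsim D\,\Psi(N)$ on one of them.
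\end{theorem}

The proof is in Section \ref{sec:lb}. The minimax movement is therefore $\Theta(D\Psi(N))$, and assuming smoothness does not reduce it. For $R=0$, the setting of the main theorem of \cite{KBV}, the formula includes the following cases.
\begin{center}
\begin{tabular}{ll}
\hline
Range & Order of the minimax movement\\ \hline
$T\ge d^2$, $\kappa\le\log T$ & $D\sqrt{d\kappa\log T}$\\
$T\ge d^2$, $\log T\le\kappa\le T$ & $D\sqrt d\,\log T$\\
$T\le d$, $16\le\kappa<\infty$ & $D\min\{T,\sqrt{T\log\kappa/\log\log\kappa}\}$\\
$\mu=0$ & $DT$\\ \hline
\end{tabular}
\end{center}

The next bound needs no choice of loss.

\begin{theorem}\label{thm:every}
Let $\cX$ have affine dimension at least two, and let $f$ be convex, Lipschitz and not constant on $\cX$. There is $c=c(f,\cX)>0$ such that, whenever $T/(1+R)\ge1/c$, every randomized online algorithm with $\mathbb E\,\Reg(T)\le R$ on all nested sequences has
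\[
\mathbb E M(T)\ge c\sqrt{\log(T/(1+R))}
\]
on one of them.
\end{theorem}

The proof is in Section \ref{sec:every}. Together with Theorem \ref{thm:ub}, it shows that $\sqrt{\log T}$ is the exact order for each strongly convex loss separately.

\section{$f$ is Convex}

The last row of the table shows that, without curvature, zero regret can require linear movement. We therefore allow a small positive regret.

\begin{theorem}\label{thm:cvx}
Let $f$ be convex and $R\ge GD/T$. On every input $\sigma$ of length $T$, \Alg\ has regret at most $R$ at all times and
\[
M(T)\lesssim d\,\big(\min\{H_\sigma(T,0),\,H_\sigma(T^2,R)\}+D\big).
\]
\end{theorem}

The proof is in Section \ref{sec:inst}. Remark \ref{rem:family} thus extends to every convex loss, with a competitor that has the same allowed regret and horizon $T^2$. The dependence on $d$ is the best possible.

\begin{theorem}\label{thm:d}
Consider a deterministic algorithm for linear losses in $\R^d$ that is not given the horizon and has $\Reg(t)\le o(t)$ on every infinite nested sequence. If it satisfies $M(T)\le C_d(\sup_{T'}H_\sigma(T',0)+D)$ on every input $\sigma$, then $C_d=\Omega(d)$ as $d\to\infty$.
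\end{theorem}

The proof, in Section \ref{sec:d}, embeds non-nested convex body chasing in CONES.

\section{Conclusion}

One algorithm attains the minimax movement for CONES in all parameters, and is within $O(d)$ of the movement that each input requires under its worst timing. Three questions remain. We do not know whether the factor $d$ is needed in Theorem \ref{thm:inst} when $\kappa$ is bounded, or whether $T^2$ can be replaced by $T$ in Theorem \ref{thm:cvx}. Also, \Alg\ uses exact minimization and exact chasers, and we have not bounded its running time.

\section{Proof of Lemma \ref{lem:regret}}\label{sec:regret}

In Sections \ref{sec:regret}--\ref{sec:every} we rescale space and loss so that $G=D=1$. Then $\rho=R$ and $\mu=1/\kappa$.

Let $n$ be the number of phases that start by round $T$. Let $\tau_k$ be the number of rounds of phase $k$ up to round $T$. Put $\delta_k=v_{a_{k+1}}-v_{a_k}$ for $k<n$, and $\delta_n=v_T-v_{a_n}$. Then
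\begin{equation}\label{eq:basic}
1\le\tau_k\le a_k,\qquad \sum_k\delta_k\le1,\qquad s_k\le1,\qquad 4s_{k+1}=s_k+\delta_k\quad(k<n).
\end{equation}

{\bf Regret.} During the warm-up the regret is at most $a_1-1\le R/4$. Now let $t$ lie in phase $k$. Give each round of phase $i$ the base value $v_{a_i}$, and each warm-up round the base value $v_{a_1}$.

The warm-up losses exceed their base values by at most $R/4$ in total. In a round $u$ of phase $i$, the excess is at most $2\eta_i(u)$. We have $\sum_{j\le a}j^{-1/2}\le2\sqrt a$ and $\sum_{u\ge a}u^{-3/2}\le3/\sqrt a$. The total excess up to round $t$ is therefore at most $R+\sum_{i\le k}a_is_i$.

Since $v_t\ge v_{a_k}$, the sum of the base values falls short of $tv_t$ by at least $\sum_{i<k}(a_{i+1}-1)\delta_i\ge\sum_{i<k}a_i\delta_i$. Hence
\[
\Reg(t)\le R+\sum_{i\le k}a_is_i-\sum_{i<k}a_i\delta_i .
\]
From $a_{i+1}\le2a_i$ and \eqref{eq:basic} we get $2a_{i+1}s_{i+1}\le a_is_i+a_i\delta_i$. Summing over $i<k$ and using $s_1=0$ gives $\sum_{i\le k}a_is_i\le\sum_{i<k}a_i\delta_i$. So $\Reg(t)\le R$.

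{\bf Movement.} Let $m_t$ be the smaller of the two chasers' movements up to round $t$. The chaser played in round $t$ has moved at most $2m_t$. Let $t_1<t_2<\cdots$ be the switching times. The chaser abandoned at $t_i$ has moved more than $2m_{t_i}$, and it is the cheaper one at $t_{i+1}$. Thus $m_{t_{i+1}}>2m_{t_i}$. Routing each switch through $x_0$ gives
\[
M(T)\le\sum_i4m_{t_i}+2m_T\le10m_T. \tag*{\qedsymbol}
\]

\section{Proof of Theorem \ref{thm:ub}}\label{sec:ub}

The bound $M(T)\le T$ is trivial, so assume $\Lambda<\infty$. Put $q_k=a_k/\tau_k$. Call phase $k$ {\bf short} if $k<n$ and $q_k\ge2^{20}$, and {\bf long} otherwise. A short phase ends because the optimum rose. For short $k$ we therefore have
\begin{equation}\label{eq:short}
\delta_k>\eta_k(a_{k+1})\ge\frac{s_k\sqrt{q_k}}8+\epsilon_T,
\qquad s_{k+1}\ge\frac{\delta_k}4\ge q_k^{1/4}s_k\ge32s_k .
\end{equation}
If $k+1$ is also short, then $\delta_{k+1}\ge128s_{k+1}\ge4\delta_k$.

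Let $s_*=\min\{1,\max\{\epsilon_T/4,1/\kappa\}\}$. Since $a_1\ge R/4$, we have $\epsilon_T\ge(R/T)^{3/2}/16$, and so $\log(1/s_*)\lesssim\Lambda$.

Call phase $k$ {\bf minor} if $k$ and $k+1$ are both short and $s_{k+1}<s_*$. Otherwise call it {\bf major}. A minor phase has $s_{k+1}>\epsilon_T/4$ by \eqref{eq:short}, so it must have $s_{k+1}<1/\kappa$. Thus
\begin{equation}\label{eq:minor}
\delta_k<4/\kappa\qquad\text{for every minor }k.
\end{equation}
In particular, there are no minor phases when $\kappa=\infty$.

Put $\omega_k=\min\{1,\sqrt{\kappa\delta_k}\}$, with $\omega_k=1$ if $\kappa=\infty$. For $g\ge1$ let
\[
N(g)=\min\{g,\sqrt{\kappa g}\}+\frac{\Lambda}{\log(e+\Lambda/g)} .
\]
This function is non-decreasing and at least $1/2$. It satisfies $N(Cg)\le CN(g)$ for $C\ge1$, and $N(h)=N$.

\begin{lemma}\label{lem:window}
Let $1\le u\le u'$ and $g\ge\log(eu'/u)$, and put $I=\{k:u\le a_k\le u'\}$. Then
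\[
\#\{k\in I\text{ major}\}\lesssim g+\frac{\Lambda}{\log(e+\Lambda/g)},
\qquad\qquad \sum_{k\in I}\omega_k\lesssim N(g).
\]
\end{lemma}

\begin{proof}
Every round $t$ of phase $k$ satisfies $t<2a_k$. Hence
\begin{equation}\label{eq:harm}
\sum_{k\in I}\frac1{q_k}\le\sum_{u\le t<2u'}\frac2t\le4g .
\end{equation}
So $I$ contains $O(g)$ long phases and meets $O(g)$ maximal runs of short phases.

A short major phase with $s_k<s_*$ either ends its run or has $s_{k+1}\ge s_*$. The scale does not decrease along a run, so each run has at most two such phases. It remains to count the set $J$ of short phases in $I$ with $s_k\ge s_*$.

The potential $\log\max\{s_k,s_*\}$ stays in $[\log s_*,0]$. It falls by at most $\log4$ across a long phase and does not fall across a short phase. Across $k\in J$ it rises by at least $\frac14\log q_k$. Therefore $\sum_{k\in J}\log q_k\lesssim\Lambda+g$.

If $J$ is non-empty, Jensen's inequality and \eqref{eq:harm} show that the average of $\log q_k$ over $J$ is at least $\log(|J|/(4g))$. This average is also at least $\log2^{20}$. With $x=|J|/g$ and $y=\Lambda/g$, we obtain $x\log(e+x)\lesssim1+y$. Treating $x\le\sqrt y$ and $x>\sqrt y$ separately gives $x\lesssim1+y/\log(e+y)$. This proves the first claim.

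Next consider the sum of $\omega_k$ over the major phases of $I$. If $\kappa\ge g$, it is $O(N(g))$ by the first claim. If $\kappa<g$, then $\Lambda\lesssim g$, so there are $O(g)$ major phases. By Cauchy--Schwarz and $\sum_k\delta_k\le1$, the sum is then $O(\sqrt{\kappa g})=O(N(g))$.

Finally, a maximal run of minor phases is followed by a short major phase $k'$. The rises $\delta_k$ grow by a factor of at least $4$ at each step up to $k'$. By \eqref{eq:minor}, the run contributes at most
\[
2\sqrt{\kappa\delta_{k'-1}}\le\min\{4,\sqrt{\kappa\delta_{k'}}\}\le4\omega_{k'} .
\]
At most one run that meets $I$ has $k'\notin I$, and it contributes at most $4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ub}]
By Lemma \ref{lem:regret}, it suffices to bound the movement of the local chaser. If $y_i$ is the projection of $y_{i-1}$ onto a convex set containing $p$, then
\[
\|y_i-y_{i-1}\|^2\le\|y_{i-1}-p\|^2-\|y_i-p\|^2 .
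\]
So $j$ successive projections onto sets containing $p$ move at most $\sqrt j\,\|y_0-p\|$, and they do not increase the distance to $p$. With (C1), the local chaser moves $\lesssim\sqrt{\min\{d,j\}}\,\|y_0-p\|$ on $j$ nested targets containing $p$.

In phase $k$, take $p$ to be the minimizer in the last round of the phase. By \eqref{eq:growth} and the diameter bound, both $p$ and the next restart point, if any, are within $\sqrt2\,\omega_k$ of $x^\star_{a_k}$. The jump to the next restart point therefore costs at most the movement within the phase plus $\sqrt2\,\omega_k$. Including the warm-up and the first jump,
\begin{equation}\label{eq:local}
M(T)\lesssim\sqrt{\min\{d,T\}}+\sum_k\sqrt{\min\{d,\tau_k\}}\;\omega_k .
\end{equation}

The phases with $2^i\le a_k<2^{i+1}$ have total length at most $2^{i+2}$. By Cauchy--Schwarz, $\omega_k^2\le\omega_k$, and Lemma \ref{lem:window} with $g=2$, they contribute $O(\sqrt{2^iN})$ to \eqref{eq:local}. Summing over $2^i\le T$ gives $M(T)\lesssim\sqrt{NT}$.

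Summing only over $2^i\le d$ gives $O(\sqrt{Nd})=O(N\sqrt d)$. All remaining phases have $a_k\ge\max\{d,R/4\}\ge(d+R)/5$. Lemma \ref{lem:window} applies to them with $g\lesssim h$, so they contribute $O(N\sqrt d)$. Hence $M(T)\lesssim N\sqrt d$ as well.
\end{proof}

\section{Proof of Theorem \ref{thm:inst} and Theorem \ref{thm:cvx}}\label{sec:inst}

The regret claims follow from Lemma \ref{lem:regret}. Since $M(T)\le T$, we may assume that $T$ exceeds a large universal constant. By Lemma \ref{lem:regret} and (C2), it suffices to find a path from $x_0$ through $K_1,\dots,K_T$ of length $O(H+1)$, where $H$ is the benchmark in question. If $n=0$, one move into $S_T$ does this, so let $n\ge1$.

Let $b_k$ be the last round of phase $k$, and put
\[
C_k=S_{b_k},\qquad w_k=v_{b_k},\qquad \eta_k=\eta_k(b_k),\qquad
A_k=\{x\in C_k:f(x)\le w_k+\eta_k\}.
\]
The phase rule and $\tau_k\le a_k$ give
\begin{equation}\label{eq:eta}
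w_k\le v_{a_k}+\eta_k,\qquad \eta_k\ge s_k/4+\epsilon_T .
\end{equation}
So $A_k$ is non-empty and lies in every target of phase $k$. The set $A_1$ also lies in the warm-up targets. It is therefore enough to find points $y_k\in A_k$ for which the path $y_0=x_0,y_1,\dots,y_n$ has length $O(H+1)$.

The algorithm does not depend on $\kappa$, and Assumption 2 stays true when $\mu$ is decreased. We may thus define major and minor phases using any larger value in place of $\kappa$. We use $\kappa T^2$ for Theorem \ref{thm:inst} and $\infty$ for Theorem \ref{thm:cvx}. In both cases the corresponding $\Lambda$ is $O(\log T)$. By Lemma \ref{lem:window} there are $O(\log T)$ major phases.

\begin{lemma}\label{lem:retime}
Let $k_1<\dots<k_L$ be successive major phases, let $\ell\ge1$ be an integer, and let $T'\ge\ell\,64^L$. There is a path from $x_0$, of length at most $H_\sigma(T',R')$, that visits in order all the sets $A_{k_j}$ with $\eta_{k_j}\ge2R'/\ell$.
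\end{lemma}

\begin{proof}
Let $k<k'$ be successive major phases. All phases between them are short. By \eqref{eq:basic} and \eqref{eq:short},
\[
s_k\le4s_{k+1}\le4s_{k'},\qquad
v_{a_{k'}}-v_{a_k}\le4\sum_{i=k+1}^{k'}s_i\le5s_{k'} .
\]
Together with \eqref{eq:eta}, this gives, for $i<j$,
\begin{equation}\label{eq:rise}
w_{k_j}-w_{k_i}\le\eta_{k_j}+5s_{k_j}\,\frac{4^{j-i}-1}{3}\le7\cdot4^{j-i}\eta_{k_j}.
\end{equation}

Consider the retiming that shows $C_{k_j}$ for $\ell_j=\ell\,64^{j-1}$ rounds, for $j=1,\dots,L$, and then repeats the last set until round $T'$. It admits a feasible path of length at most $H_\sigma(T',R')$ whose regret never exceeds $R'$.

Suppose this path avoids $A_{k_j}$ throughout the $j$-th block. Its loss then exceeds $w_{k_j}+\eta_{k_j}$ in every round of that block. In block $i<j$ its loss is at least $w_{k_i}$. By \eqref{eq:rise}, its regret at the end of block $j$ is strictly greater than
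\[
\ell_j\eta_{k_j}-\sum_{i<j}\ell_i(w_{k_j}-w_{k_i})
\ge\ell_j\eta_{k_j}\Big(1-7\sum_{i\ge1}16^{-i}\Big)\ge\frac{\ell\,\eta_{k_j}}2 .
\]
This is impossible when $\eta_{k_j}\ge2R'/\ell$.
\end{proof}

Split the major phases, in order, into $O(1)$ groups of at most $L=\lfloor\frac18\log_{64}T\rfloor$ phases each. Call a phase \emph{served} if it is major and $\eta_k\ge2R'/\ell$. If $T'\ge\ell\,T^{1/8}$, Lemma \ref{lem:retime} applies to every group. Joining two consecutive paths costs at most $1$. We obtain points $y_k\in A_k$ for all served $k$, forming a path from $x_0$ of length
\begin{equation}\label{eq:served}
O\big(H_\sigma(T',R')+1\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:cvx}]
All phases are major, and $\eta_k\ge\epsilon_T\ge R/(8T^{3/2})$. So every phase is served under either of the choices
\[
(T',R',\ell)=(T,0,1)\qquad\text{and}\qquad(T',R',\ell)=(T^2,R,\lceil16T^{3/2}\rceil).
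\]
Both satisfy $T'\ge\ell\,T^{1/8}$, and \eqref{eq:served} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inst}]
Take $(T',R',\ell)=(T,\sqrt T/\kappa,\lceil T^{3/4}\rceil)$. For each unserved phase choose any $y_k\in A_k$. Insert these points into the path in increasing order of $k$. Inserting $y_k$ after $y_{k-1}$ adds at most $2\|y_k-y_{k-1}\|$ to the length. For $k=1$ this is at most $2$.

Here $\epsilon_t=0$. If a phase $i<n$ ends with $a_{i+1}=2a_i$, then $\eta_i=s_i/4$. Otherwise $\delta_i>\eta_i(a_{i+1})\ge\eta_i/\sqrt2$. For $k\ge2$ we have $s_{k-1}+\delta_{k-1}=4s_k\le16\eta_k$, so both $\eta_{k-1}$ and $\delta_{k-1}$ are $O(\eta_k)$. Thus $y_{k-1}$ and $y_k$ lie in $S_{a_{k-1}}$ and have loss at most $v_{a_{k-1}}+O(\eta_k)$. By \eqref{eq:growth},
\[
\|y_k-y_{k-1}\|\lesssim\sqrt{\kappa\eta_k}.
\]

A minor phase has $\eta_k\le\sqrt2\,\delta_k\lesssim1/(\kappa T^2)$, by \eqref{eq:minor} with $\kappa T^2$ in place of $\kappa$. It adds $O(1/T)$, and there are at most $T$ such phases. An unserved major phase has $\kappa\eta_k\le2T^{-1/4}$. It adds $O(T^{-1/8})$, and there are $O(\log T)$ such phases. The insertions add $O(1)$ to \eqref{eq:served} in total.
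\end{proof}

\section{Proof of Theorem \ref{thm:lb}}\label{sec:lb}

Write $x=(z,y)\in\R\times\R^{d-1}$, and set
\[
\cX=[0,\tfrac18]\times\cB(0,\tfrac18),\qquad x_0=0,\qquad
f(z,y)=\varphi(z)+\tfrac\mu2\|y\|^2,\qquad \varphi(z)=\tfrac z2+\tfrac\mu2z^2 .
\]
The diameter is less than $1$. Since $\mu\le2$, we have $\|\nabla f\|\le1$ and $\frac12\le\varphi'\le1$ on $\cX$. By Lemma \ref{lem:reduce}, we may assume that the algorithm is deterministic and has $\Reg(t)\le R$ for all $t$. The sets may then be chosen adaptively.

\begin{lemma}\label{lem:schedule}
Let $1\le m\le d-1$ be an integer and let $0<r\le1/8$. Let $\tau_1,\dots,\tau_n$ be positive multiples of $m$, with partial sums $t_k$ and $t_n\le T$. Let $\lambda_1,\dots,\lambda_n>0$ have sum at most $1/16$. If
\begin{equation}\label{eq:schedule}
\tau_k\lambda_k>8R+4\mu r^2t_k+16\sum_{i<k}t_i\lambda_i\qquad\text{for all }k,
\end{equation}
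then some input forces $M(T)\ge nr\sqrt m/4$.
\end{lemma}

\begin{proof}
Let $Q=[-r/\sqrt m,r/\sqrt m]^m\times\{0\}^{d-1-m}$ and $z_k=2\sum_{i<k}\lambda_i$. Stage $k$ consists of $m$ blocks of $\tau_k/m$ rounds. Just before block $j$, choose $\xi_j\in\{\pm1\}$ so that the algorithm's current point has $\xi_jy_j\le0$. Throughout the block, show
\[
\Big\{(z,y)\in[0,\tfrac18]\times Q:\ z\ge z_k+\lambda_k\big(1-\xi_iy_i\sqrt m/r\big)\text{ for all }i\le j\Big\}.
\]
Freeze the input after stage $n$. The lower limits on $z$ in stage $k$ lie in $[z_k,z_{k+1}]$, so the sets are nested. Each set of stage $k$ contains a point with $z=z_k$. Its optimum therefore lies between $\varphi(z_k)$ and $\varphi(z_k)+\mu r^2/2$.

Call a block idle if the algorithm moves less than $r/(2\sqrt m)$ during it. In an idle block every action has $z\ge z_k+\lambda_k/2$, and hence loss at least $\varphi(z_k)+\lambda_k/4$. If at least half the blocks of stage $k$ were idle, then
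\[
\Reg(t_k)\ge\frac{\tau_k\lambda_k}8-\frac{\mu r^2t_k}2-\sum_{i<k}\tau_i(z_k-z_i)
=\frac{\tau_k\lambda_k}8-\frac{\mu r^2t_k}2-2\sum_{i<k}t_i\lambda_i>R .
\]
So more than half are not idle, and each stage costs at least $r\sqrt m/4$.
\end{proof}

Let $N_1$ and $N_2$ be the two terms of $N$ in \eqref{eq:N}. The function $\Psi$ is non-decreasing, and $\Psi(Cx)\le C\Psi(x)$ for $C\ge1$. It therefore suffices to force movement $\gtrsim\Psi(N_1)$ and $\gtrsim\Psi(N_2)$ separately.

{\bf Step A: the term $N_1$ when $h$ is bounded.} Let $m=\min\{d-1,T\}$. In round $j\le m$, add the constraint $y_j=\xi_j/(8\sqrt m)$, with $\xi_j$ chosen as above. This is the construction of \cite{FL}, and it forces movement $\sqrt m/8\gtrsim\Psi(1)$. Since $N_1\le h$, this suffices when $h$ is below any fixed constant.

{\bf Step B: the term $N_1$ when $h$ is large.} Take
\[
m=d-1,\quad n=\lfloor h/20\rfloor,\quad \lambda_k=\lambda=\frac1{16n},\quad
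r=\tfrac18\min\{1,\sqrt{\kappa\lambda}\},\quad \tau_k=64^{k-1}\tau_1,
\]
where $\tau_1$ is the least positive multiple of $m$ that is at least $256nR$. Since $t_k\le\frac{64}{63}\tau_k$, the three terms on the right of \eqref{eq:schedule} are at most $\frac12$, $\frac18$ and $\frac13$ times $\tau_k\lambda$. For large $h$,
\[
t_n\le256n\,64^n(d+R)\le(e^h-e)(d+R)=T.
\]
Lemma \ref{lem:schedule} gives movement $\gtrsim\sqrt d\,\min\{n,\sqrt{\kappa n}\}\gtrsim N_1\sqrt d\ge\Psi(N_1)$.

{\bf Step C: a schedule for the term $N_2$.} If $\Lambda\le2^{12}h$, then $N_2\le\Lambda\lesssim\min\{h,\sqrt\kappa\}\le N_1$, and we are done. So assume $\Lambda>2^{12}h$, and put $Z=\min\{\kappa,T/R\}\ge e^{\Lambda/2}$.

Let $g$, $p$ and $m\le d-1$ be positive integers, and put $n=gp$. We claim that movement $\gtrsim n\sqrt m$ can be forced whenever
\begin{equation}\label{eq:cond}
mp\,(2^g-1)\le T\qquad\text{and}\qquad(2^{12}p)^n\le Z .
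\end{equation}
Let $\tau_1=m\lfloor T/(mp(2^g-1))\rfloor\ge T/(p\,2^{g+1})$. Use $p$ stages of each of the lengths $\tau_1,2\tau_1,\dots,2^{g-1}\tau_1$, in this order. Then $t_n\le T$ and $t_k\le2p\tau_k$.

Take $r=1/8$ and $\lambda_k=(128p)^{k-n}/32$. These sum to at most $1/16$, and $\lambda_1=4p(128p)^{-n}$. By \eqref{eq:cond},
\[
\tau_1\lambda_1\ge\frac{2T}{(256p)^n}\ge32R,\qquad
4\mu r^2t_k\le\frac{p\tau_k}{8\kappa}\le\frac{\tau_k\lambda_1}{32},\qquad
16\sum_{i<k}t_i\lambda_i\le\frac{32p}{128p-1}\,\tau_k\lambda_k .
\]
Since $\frac14+\frac1{32}+\frac{32}{127}<1$, condition \eqref{eq:schedule} holds. Lemma \ref{lem:schedule} proves the claim.

{\bf Step D: choosing the parameters.} If $\Lambda=\infty$, take $g=m=1$ and $p=T$, which forces movement $\gtrsim T$. Otherwise, for an integer $1\le g\le h$ put
\[
p_g=\Big\lfloor\frac{\Lambda/g}{4\log(\Lambda/g)}\Big\rfloor\ge1 .
\]
Every $p\le p_g$ has $2^{12}p\le(\Lambda/g)^2$, and hence $gp\log(2^{12}p)\le\Lambda/2$. So the second condition in \eqref{eq:cond} holds for such $p$.

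Suppose $\Lambda\le e^{h/4}$, which implies $h>33$. Take $g=\lfloor h/2\rfloor$, $p=p_g$ and $m=d-1$. Then $p\,2^g\le e^{0.6h}\le e^h-e\le T/d$, so \eqref{eq:cond} holds. Since $gp_g\gtrsim N_2$, the movement is $\gtrsim N_2\sqrt d\ge\Psi(N_2)$.

Suppose instead $\Lambda>e^{h/4}$. Then $h<4\log\Lambda\le\sqrt\Lambda$, so $N_2\le2\Lambda/\log\Lambda\lesssim p_1$. Take $g=1$, $p=\min\{p_1,T\}$ and $m=\min\{d-1,\lfloor T/p\rfloor\}$. Again \eqref{eq:cond} holds, and the movement is $\gtrsim\min\{p\sqrt d,\sqrt{pT}\}\gtrsim\Psi(N_2)$. \qed

\section{Proof of Theorem \ref{thm:every}}\label{sec:every}

By Lemma \ref{lem:reduce}, we again assume that the algorithm is deterministic and has $\Reg(t)\le R$ for all $t$. In this section, constants may depend on $f$ and $\cX$.

{\bf Step A: many nearly level segments.} Choose points $p,p'$ in the relative interior of $\cX$ with $f(p)>f(p')$. For $x\in\cX$ near $p$, the difference $f(x)-f(x-(p-p'))$ is bounded below by a positive constant. Take a plane through $p$ and $p'$ in the affine hull of $\cX$. Give it orthonormal coordinates $(z,y)$, with $z$ along $p-p'$. By convexity, there are $\gamma\in(0,1]$ and a closed axis-parallel square $U\subset\cX$ in this plane on which
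\begin{equation}\label{eq:slope}
\gamma(z'-z)\le f(z',y)-f(z,y)\le z'-z\qquad(z\le z').
\end{equation}

By Alexandrov's theorem \cite[Section 6.4]{EG}, the restriction of $f$ to $U$ has a second-order Taylor expansion at almost every point. By Fubini's theorem, this holds almost everywhere on some segment $y=\text{const}$ through the interior of $U$. Take this segment to be $y=0$.

At such a point $(z,0)$, put $b(z)=-\partial_yf/\partial_zf$. For some integer $\Gamma\ge1$ and all $|y|\le1/\Gamma$, the point $(z+b(z)y,y)$ lies in $U$ and
\begin{equation}\label{eq:level}
f(z,0)\le f(z+b(z)y,\,y)\le f(z,0)+\Gamma y^2 .
\end{equation}
The left inequality follows from convexity. Fix $\Gamma$ so that the set $E$ of those $z$ for which this holds has outer measure $\beta>0$.

{\bf Step B: the sets.} Let $n$ be large and $\lambda=\beta/(2n)$. A maximal $\lambda$-separated subset of $E$ has at least $n$ points. Choose $z_1<\dots<z_n$ from it, and set
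\[
L_k(y)=z_k+b(z_k)y,\quad w_k=f(z_k,0),\quad \theta=\gamma\lambda/4,\quad \zeta=\gamma\theta/4,\quad r=\sqrt{\zeta/\Gamma}\le1/\Gamma .
\]
For $|y|\le r$, inequalities \eqref{eq:slope} and \eqref{eq:level} give
\[
f(L_{k+1}(y),y)-f(L_k(y),y)\ge\gamma\lambda-\zeta\ge2\theta,
\]
and hence $L_{k+1}(y)\ge L_k(y)+2\theta$. So the convex sets
\[
C_k=\big\{(z,y)\in U:\ |y|\le r,\ z\ge L_k(y)+\theta\,(1-(-1)^ky/r)\big\}
\]
are nested. The set $C_k$ contains $(L_k(y),y)$ for $y=(-1)^kr$, so its optimum lies in $[w_k,w_k+\zeta]$. Its points with $(-1)^ky\le r/2$ have loss at least $w_k+\gamma\theta/2=w_k+2\zeta$.

{\bf Step C: the timing.} Put $\Delta_k=(w_{k+1}-w_k)/\zeta$ and $t_0=0$. Show $C_k$ for $\tau_k$ rounds, where
\[
Z_k=1+R/\zeta+t_{k-1}+\sum_{i<k}t_i\Delta_i,\qquad \tau_k=\lfloor Z_k\rfloor,\qquad t_k=t_{k-1}+\tau_k .
\]
Then $t_k\le2Z_k$ and $Z_{k+1}=Z_k+\tau_k+t_k\Delta_k\le2e^{\Delta_k}Z_k$. Since $\sum_k\Delta_k\le1/\zeta=O(n)$, we get $t_n\le(1+R)e^{O(n)}$. We can thus choose $n=\Omega(\log(T/(1+R)))$ with $t_n\le T$. Freeze the input after round $t_n$.

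If the algorithm kept $(-1)^ky\le r/2$ throughout stage $k$, we would have
\[
\Reg(t_k)\ge\zeta\tau_k-\sum_{i<k}\tau_i(w_k+\zeta-w_i)
=\zeta\Big(\tau_k-t_{k-1}-\sum_{i<k}t_i\Delta_i\Big)>R .
\]
So it visits $y<-r/2$ and $y>r/2$ alternately. Therefore $M(T)\ge(n-1)r=\Omega(\sqrt n)$. \qed

\section{Proof of Theorem \ref{thm:d}}\label{sec:d}

By \cite[Theorem 1]{Chr}, every deterministic online algorithm for convex body chasing in $\R^{d-1}$ has competitive ratio $\Omega(d)$. We build one with ratio $O(C_d+1)$, starting at the origin.

First suppose we know a bound $r>0$ on the offline cost of the requests. The optimal path stays in $\cB(0,r)$, so we may intersect the requests with this ball. Call the resulting sets $Q_1,Q_2,\dots$. Run the CONES algorithm with $\cX=[0,r]\times\cB(0,r)$, $f(z,y)=z$ and $x_0=0$, so that $D\le3r$. Put $z_k=r(1-2^{1-k})$ and
\[
V_k=\{(z,y)\in\cX:\ z\ge z_k+2^{-k-1}\dist(y,Q_k)\}.
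\]
The lower limit on $z$ lies in $[z_k,z_{k+1}]$, so these convex sets are nested.

When $Q_k$ arrives, show $V_k$ until the algorithm plays a point with $\dist(y,Q_k)\le2^{-k}r$. This must happen, since otherwise its regret would grow linearly. Answer the request with the projection of $y$ onto $Q_k$. These projections add at most $2r$ to the movement.

Let $y_k^*\in Q_k$ be the offline path. The point $(z_k,y_k^*)$ minimizes $f$ on $V_k$. Hence $H_\sigma(T',0)\le2r$ for every $T'$, and the requests are served at cost at most $(5C_d+2)r$.

To remove the knowledge of $r$, stay at the origin while the offline cost is zero. When that cost first becomes positive, and whenever it later exceeds the current $r$, return to the origin, set $r$ to twice the offline cost, and restart from the current request. Each run costs at most $(5C_d+3)r$, including the return. The values of $r$ at least double, and the last is at most twice the final offline cost. The competitive ratio is therefore at most $4(5C_d+3)$, which gives $C_d=\Omega(d)$. \qed

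\end{document}
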